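# WHAT TWO BIDS REVEAL: AUCTIONS WITH ADDITIVE UNOBSERVED HETEROGENEITY AND UNOBSERVED, DEPENDENT PARTICIPATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study second-price auctions in which each private value is the sum of the item's quality and an independent, continuously distributed taste. The analyst sees two order statistics of the values. She sees neither quality nor the number of bidders, and these may depend on each other in any way. With symmetric bidders and bounded values, any two order statistics identify the whole model up to location, including the joint distribution of quality and participation. No instrument, reserve price or third bid is needed. When values are only bounded below and the order statistics are adjacent, we obtain an exact criterion. With $m$ possible bidder counts, every joint distribution is identified if and only if a specified power of the taste survival function solves no homogeneous constant-coefficient linear differential equation of order below $m$. The criterion extends to infinitely many counts under a tail or smoothness condition. We also treat values with no lower bound, given a thin lower tail and a restriction on the dependence. With asymmetric tastes that share a lower endpoint, and values bounded below, the top two bids and the winner's type identify the Myerson auction for an item of given quality.

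## 1. Introduction

Online auction records are long but incomplete. A platform may store the two highest bids from millions of sales without knowing how many buyers considered each item, or what those buyers saw in its photographs and description. The two omissions are likely to be related, because better items draw more attention. A high price may then reflect a good item, a large audience or unusually eager bidders. These explanations lead to different advice about how to sell.

Coey, Larsen, Sweeney, and Waisman (2018) show that a seller who chooses a single reserve price can avoid the question, since her profit depends only on the top two bids. They also point out that no available result identified value distributions in their environment, which has correlated values, incomplete bids and an unknown number of bidders. To implement the Myerson (1981) auction, they assume that values are independent.

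We show that the same two bids identify the primitives when the correlation comes from additive auction-level heterogeneity. Bidder $i$ has value $U+\varepsilon_i$, where $U$ is the item's quality and the tastes $\varepsilon_i$ are independent draws from a continuous distribution $F$. The number of bidders $N$ is unobserved. If values are bounded, any two order statistics determine $F$ and the *joint* distribution of $(U,N)$, up to location (Theorem 1). We impose no restriction on that joint distribution, and we require no densities, moments or rank conditions.

When values are bounded only from below, $F$ is still identified but the joint distribution may not be. For adjacent order statistics we determine when it is (Theorem 2). With the top two bids, the answer depends on the number of exponential terms needed to write $1-F$. Erlang tastes of shape $m$, for example, can separate $m$ possible bidder counts but not $m+1$. This criterion is necessary and sufficient for every continuous $F$ when there are finitely many possible counts. It remains so for infinitely many counts under a tail or smoothness condition.

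A lower bound on values is not essential. Theorem 3 replaces it by a lower tail thinner than every exponential, provided the smallest bidder count does not become vanishingly rare among low-quality items. If $U$ and $N$ are known to be independent and the lower tail is thin, exponential tastes are the only case in which two adjacent bids can fail to identify the model.

Finally, we allow asymmetric bidders whose tastes have a common lower endpoint. With values bounded below, the top two bids and the winner's type identify each type's taste distribution. For bounded values and Lipschitz distributions, we bound the number of auctions needed to approximate the Myerson auction for an item of known quality. The estimator requires only sorting.

Our work joins two literatures. In the first, Song (2004) identifies independent private values with an unknown number of bidders, using the fact that the distribution of a higher bid given a lower one is free of $N$. We use that fact throughout. The second applies the lemma of Kotlarski (1967) to separable heterogeneity (Li, Perrigne, and Vuong 2000; Krasnokutskaya 2011). Athey and Haile (2002) suggested that two order statistics might suffice in that model. Cho, Luo, and Xiao (2024) proved this for a known number of bidders and light-tailed tastes that are bounded below. Unlike us, they place no condition on the tails of quality. Our recovery of $F$ from the lowest prices adapts their boundary argument; see also D'Haultfœuille and Février (2015). Luo (2026) studies the additive model through large gaps between bids, which also play a part in our proof of Theorem 1.

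Other results draw on more data. Freyberger and Larsen (2022) allow separable heterogeneity and unknown $N$ by using the seller's reserve price as a further measurement of quality. Hernández, Quint, and Turansick (2020) use variation in participation. For finitely many latent states, Luo and Xiao (2023) allow unknown competition given an instrument or a third order statistic, and Mbakop (2021) uses five order statistics, or three and an instrument. Luo, Sang, and Xiao (2022) treat continuous heterogeneity with three order statistics and known $N$. The last three papers allow nonseparable heterogeneity, which we do not. To our knowledge, no earlier result recovers continuous heterogeneity together with an unobserved bidder count that depends on it from two bids alone.

## 2. Identification from Two Bids

Let $V^{(i)}$ be the $i$th highest value in an auction. Fix known integers $1\le j\le k$. The analyst observes the distribution of
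$$W=V^{(k+1)},\qquad Z=V^{(j)}$$
in auctions with no reserve price and at least $k+1$ bidders. We call the ranks *adjacent* if $j=k$. The top two bids correspond to $j=k=1$, and the two highest losing bids to $j=k=2$. Let $D=Z-W$ be the *gap*.

The pair $(U,N)$ has distribution $Q$ on $\mathbb R\times\mathcal N$. Here $\mathcal N\subseteq\{k+1,k+2,\dots\}$ is the set of counts that the analyst considers possible, and it may contain all of them. Given $(U,N)$, values are
$$V_i=U+\varepsilon_i,\qquad i=1,\dots,N,$$
where the $\varepsilon_i$ are independent with a continuous distribution function $F$ that does not depend on $(U,N)$. Write $S=1-F$, and let $\underline x$ and $\overline x$ be the endpoints of the support of $F$.

We call $(F,Q)$ a *structure*. Adding a constant to quality and subtracting it from every taste leaves values unchanged. A structure is *identified* if every structure that generates the same distribution of $(W,Z)$ differs from it only by such a translation.

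Put $X=W-U$ and $Y=Z-U$. Let $B(p)$ be the probability of at least $j$ successes in $k$ independent trials with success probability $p$. This function is strictly increasing, and $B(p)=p^k$ for adjacent ranks. Standard properties of order statistics (David and Nagaraja 2003, Chapter 2) give the following.

**Observation 1.** *Given $U$ and $N=n$, the variable $X$ has distribution*
$$\kappa_nF(x)^{n-k-1}S(x)^k\,dF(x),\qquad \kappa_n=\frac{n!}{(n-k-1)!\,k!}. \tag{1}$$
*For $d\ge0$,*
$$\Pr(D>d\mid U,N,X=x)=K(x,d)\equiv B\!\left(\frac{S(x+d)}{S(x)}\right). \tag{2}$$

Our first result covers bounded values, which Coey et al. (2018) also assume. All proofs are in the Appendix.

**Theorem 1.** *If $W$ and $Z$ are bounded, then $(F,Q)$ is identified. This holds for any two ranks, any set $\mathcal N$, and any dependence between $U$ and $N$.*

The proof uses two parts of the data. When $W$ is near its minimum, $X$ must be near $\underline x$, so the gap reveals $F$ through (2). When the gap is near its maximum, $X$ must again be near $\underline x$, but now quality is free to vary. By (1), each additional bidder makes this event rarer by a factor of order $F(X)$. Different bidder counts therefore enter at different orders of magnitude, and each count's contribution reveals its own distribution of quality.

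**Remarks.** Theorem 1 identifies the distribution of the entire profile $(N,V_1,\dots,V_N)$. Holding participation fixed, it therefore identifies the expected profit from any dominant-strategy mechanism, including mechanisms that use bids the data never record. It also makes independence of quality and participation a restriction that the data can refute.

Two bids are the fewest possible. Any continuous distribution of $W$ can be generated with $U=0$ and $N=k+1$ by a suitable choice of $F$.

Multiplicative heterogeneity is covered by taking logarithms, with our conditions then imposed on log values. Participation may respond to quality, but our model excludes selection on tastes.

## 3. Identification with Unbounded Values

### 3.1. An Exact Criterion

For adjacent ranks, define $H=1-S^k$. If $\underline x$ is finite, the *order* of $F$, written $\operatorname{ord}(F)$, is the least degree of a nonzero polynomial $P$ such that
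$$P\!\left(\tfrac{d}{dx}\right)S^k=0\quad\text{on }(\underline x,\infty).$$
We set $\operatorname{ord}(F)=\infty$ if there is no such polynomial or if $\underline x=-\infty$.

The order is finite exactly when $S^k$ is a finite sum of polynomials times exponentials, possibly complex, above a finite lower endpoint. It equals one exactly for shifted exponential distributions. For $k=1$, an Erlang distribution of shape $m$ and a mixture of $m$ distinct exponentials both have order $m$. Bounded, lognormal and Pareto distributions have infinite order.

We need one more definition. Let
$$c(s)=\int e^{sy}\,dH(y),\qquad \beta=\sup\{s\ge0:c(s)<\infty\}.$$
Say that $F$ has an *exponential pole* if $0<\beta<\infty$ and $c$ extends meromorphically to a neighborhood of $\beta$. There is no such pole if $\mathbb E e^{s\varepsilon}$ is finite for every $s>0$, or for no $s>0$.

**Theorem 2.** *Suppose that the ranks are adjacent and $W$ is bounded below. Then $\underline x$ is finite; normalize it to zero.*

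*(a) $F$ is identified.*

*(b) If $\operatorname{ord}(F)<|\mathcal N|$, there are distinct distributions $Q_1,Q_2$ on $[0,\infty)\times\mathcal N$ such that $(F,Q_1)$ and $(F,Q_2)$ generate the same data.*

*(c) If $\operatorname{ord}(F)\ge|\mathcal N|$, then $(F,Q)$ is identified, provided at least one of the following holds:*

- *(i) $\mathcal N$ is finite;*
- *(ii) $F$ has no exponential pole;*
- *(iii) $F$ is infinitely differentiable on $[0,\infty)$ and has a nonzero derivative of some order at $0$.*

The inequality in (c) is understood to hold when both sides are infinite. Since every condition concerns only $F$ and $\mathcal N$, part (a) implies that the distribution of the data determines whether the conditions hold.

To see why the order matters, fix $W$. By (2), the gap can reveal how $W$ divides into $U$ and $X$ only through the functions $x\mapsto S(x+d)^k$. Their span has dimension $\operatorname{ord}(F)$. The data thus supply that many functions of $W$, while the unknowns are one quality distribution for each count. Theorem 2 says that this count of equations and unknowns is exact. For finite $\mathcal N$ there are no further exceptional distributions.

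### 3.2. Values without a Lower Bound

Normal specifications have no lowest price on which to condition. We replace the lower bound with two assumptions.

**Assumption 1.** *$\mathbb E e^{-\lambda W}<\infty$ for every $\lambda>0$.*

**Assumption 2.** *Let $n_0$ be the smallest value that $N$ takes with positive probability. There is a $\gamma>0$ such that $\Pr(N=n_0,\,U\le u)\ge\gamma\Pr(U\le u)$ for every $u$.*

Assumption 1 concerns an observed variable. Assumption 2 holds if $N$ is independent of $U$, and more generally if $N$ is stochastically increasing in $U$. Neither $n_0$ nor $\gamma$ needs to be known.

**Theorem 3.** *Suppose that Assumption 1 holds, and consider only structures that satisfy Assumption 2.*

*(a) For any two ranks, $F$ is identified up to location.*

*(b) For adjacent ranks, $(F,Q)$ is identified if $\mathcal N$ is finite and $\operatorname{ord}(F)\ge|\mathcal N|$.*

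*(c) For adjacent ranks and any $\mathcal N$, if $F$ has no exponential pole, then $(F,Q)$ is identified within the class of structures with $\mathbb EN^{k+1}<\infty$.*

Part (a) comes from an explicit formula. Let $L(s,r)=\mathbb Ee^{-sW-rZ}$, and let $\ell(r)=\mathbb Ee^{-rY_*}$, where $Y_*$ is the $j$th highest of $k$ draws from $F$. For $r_1,r_2\ge0$,
$$\frac{\ell(r_1+r_2)}{\ell(r_1)\ell(r_2)}=\lim_{s\to\infty}\frac{L(s,r_1+r_2)\,L(s+r_1,0)}{L(s,r_1)\,L(s+r_1,r_2)}. \tag{3}$$
Both quality and participation cancel in the limit.

If participation is known to be independent of quality, the conditions on $N$ and on the upper tail can be dropped.

**Corollary 1.** *Suppose that the ranks are adjacent and Assumption 1 holds. Consider only structures in which $U$ and $N$ are independent. If $F$ is not a shifted exponential distribution, then $(F,Q)$ is identified. If it is, and $|\mathcal N|\ge2$, two distinct such structures with this $F$ generate the same data.*

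Assumption 1 cannot be weakened to a single value of $\lambda$. Take the top two bids, a fixed count $n$, and $F(x)=e^{\theta x}$ for $x\le0$. Then $-Y$ and $D$ are independent exponentials with rates $n\theta$ and $(n-1)\theta$. Compare $(n,\theta)=(2,2a)$ with $(3,a)$, and give $U$ in each structure the distribution of $Y$ in the other. The two structures have different taste distributions and the same distribution of $(Z,D)$. Moreover, $\mathbb Ee^{-\lambda W}$ is finite for all $0<\lambda<2a$, and $a$ is arbitrary.

## 4. Asymmetric Bidders and the Myerson Auction

Now let bidders have types $t\in\{1,\dots,T\}$. The unobserved counts $(N_1,\dots,N_T)$ sum to at least two and may depend arbitrarily on $U$. Each type participates with positive probability. Given quality and the counts, tastes are independent, and type $t$ has a continuous distribution $F_t$ whose support has lower endpoint $0$. Quality is thus the lowest value a bidder can have for the item.

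The analyst observes $W=V^{(2)}$, $Z=V^{(1)}$ and the winner's type $\tau$. These are the data that Coey et al. (2018) use under independence.

### 4.1. Recovering the Taste Distributions

Let $\underline w_t$ be the essential infimum of $W$ in auctions won by type $t$.

**Theorem 4.** *If $W$ is bounded below, then*
$$F_t(d)=\lim_{h\downarrow0}\Pr(D\le d\mid \tau=t,\ W\le\underline w_t+h).$$
*If every $F_t$ has bounded support, the distribution of $U$ is identified as well.*

Cho et al. (2024, Corollary 3.2) obtain identification from these data for a fixed set of bidders. Here the set is random, unobserved and dependent on quality.

For an item of quality $u$, type $t$ has value distribution $F_t(\cdot-u)$. Theorem 4 therefore supplies every marginal revenue curve needed for the optimal auction of that item. With bounded tastes, the seller need only know the item's quantile in the distribution of quality.

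### 4.2. A Finite-Sample Revenue Guarantee

Suppose that $J$ independent auctions are observed. Among those won by type $t$, keep the $J_0$ with the lowest prices, and let $\widehat F_t$ be the empirical distribution of their gaps. Define
$$p(h)=\min_t\Pr(\tau=t,\ W\le\underline w_t+h),$$
which is positive for every $h>0$.

**Theorem 5.** *Suppose that $W$ is bounded below and each $F_t$ is $\Lambda$-Lipschitz. For $\eta,\delta\in(0,1)$, let*
$$J_0=\left\lceil4\eta^{-2}\log(3T/\delta)\right\rceil,\qquad J\ge\frac{2J_0}{p(\eta/(2\Lambda))}.$$
*With probability at least $1-\delta$, every $\widehat F_t$ is defined and $\sup_d|\widehat F_t(d)-F_t(d)|\le\eta$.*

*On this event, consider any item of known quality $u$ offered to $n$ bidders of known types, where all values, including the seller's, lie in $[0,\overline\omega]$. The Myerson auction for the distributions $\widehat F_t(\cdot-u)$ has expected profit within $4n\overline\omega\eta$ of the optimum.*

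If $p(h)$ is at least a constant times $h^\alpha$, the required number of auctions is of order $\eta^{-2-\alpha}\log(3T/\delta)$. We do not claim that this rate is optimal.

## 5. Conclusion

With additive heterogeneity, symmetric bidders and bounded values, two bids determine tastes, quality, participation and the dependence between the last two. For values bounded only below, adjacent ranks and finitely many counts, one integer attached to the taste distribution decides whether every such model is identified.

Some questions remain open. We have not settled Theorem 2(c) when all three of its side conditions fail, and we do not know whether Assumption 2 is necessary. In the asymmetric model we do not recover the distribution of the type counts. We also give no convergence rate for $Q$. Our arguments rely on rare events, so estimating it well may require long records.

## References

Athey, S. and Haile, P. A. (2002). Identification of standard auction models. *Econometrica*, 70(6):2107–2140.

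Bingham, N. H., Goldie, C. M., and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Cai, Y. and Daskalakis, C. (2017). Learning multi-item auctions with (or without) samples. In *Proceedings of FOCS*.

Cho, J., Luo, Y., and Xiao, R. (2024). Deconvolution from two order statistics. arXiv:2403.17777.

Coey, D., Larsen, B. J., Sweeney, K., and Waisman, C. (2018). The simple empirics of optimal online auctions. Working paper.

David, H. A. and Nagaraja, H. N. (2003). *Order Statistics*, 3rd edition. Wiley.

D'Haultfœuille, X. and Février, P. (2015). Identification of mixture models using support variations. *Journal of Econometrics*, 189(1):70–82.

Freyberger, J. and Larsen, B. J. (2022). Identification in ascending auctions, with an application to digital rights management. *Quantitative Economics*, 13(2):505–543.

Guo, C., Huang, Z., and Zhang, X. (2019). Settling the sample complexity of single-parameter revenue maximization. arXiv:1904.04962.

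Hernández, C., Quint, D., and Turansick, C. (2020). Estimation in English auctions with unobserved heterogeneity. *RAND Journal of Economics*, 51(3):868–904.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd edition. Springer.

Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems*. Interscience.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics*, 20(1):69–76.

Krasnokutskaya, E. (2011). Identification and estimation of auction models with unobserved heterogeneity. *Review of Economic Studies*, 78(1):293–327.

Li, T., Perrigne, I., and Vuong, Q. (2000). Conditionally independent private information in OCS wildcat auctions. *Journal of Econometrics*, 98(1):129–161.

Luo, Y. (2026). A tail-geometric approach to Kotlarski's lemma with order statistics. arXiv:2611.23642.

Luo, Y., Sang, P., and Xiao, R. (2022). Order statistics approaches to unobserved heterogeneity in auctions. arXiv:2210.03547.

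Luo, Y. and Xiao, R. (2023). Identification of auction models using order statistics. arXiv:2205.12917.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3):1269–1283.

Mbakop, E. (2021). Identification of auctions with incomplete bid data in the presence of unobserved heterogeneity. Working paper.

Myerson, R. B. (1981). Optimal auction design. *Mathematics of Operations Research*, 6(1):58–73.

Song, U. (2004). Nonparametric estimation of an eBay auction model with an unknown number of bidders. Working paper.

Widder, D. V. (1941). *The Laplace Transform*. Princeton University Press.

## Appendix A. Proofs

When comparing structures $(F,Q)$ and $(F,\widetilde Q)$, we write
$$\Delta_n=Q(\cdot\times\{n\})-\widetilde Q(\cdot\times\{n\}).$$
These are signed measures on $\mathbb R$ whose total variations sum to at most two.

### A.1. Proof of Theorem 1

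**Lemma 1.** *Suppose that $W$ has a finite essential infimum $\underline w$. Then $\underline x$ is finite. With $\underline x$ normalized to zero, $U\ge\underline w$ almost surely and*
$$B(S(d))=\lim_{h\downarrow0}\Pr(D>d\mid W\le\underline w+h),\qquad d\ge0.$$

*Proof.* Given $N=n$, the variables $U$ and $X$ are independent, and by (1) the essential infimum of $X$ is $\underline x$. Essential infima add for independent variables. Hence $\underline x$ is finite and, after normalization, $U\ge\underline w$ on each event $\{N=n\}$.

It follows that $0\le X\le h$ whenever $W\le\underline w+h$. By (2), the conditional probability in the lemma is an average of $K(x,d)$ over $x\in[0,h]$. Continuity of $F$ gives the limit $K(0,d)=B(S(d))$. □

**Lemma 2.** *Suppose that $W$ is bounded below, $\underline x=0$, and $(F,Q)\ne(F,\widetilde Q)$ generate the same data. There is a continuous function $g$ on $[0,\overline x)$, vanishing outside a bounded set, such that*
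$$\int K(x,d)S(x)^kg(x)\,dF(x)=0\quad\text{for all }d\ge0. \tag{4}$$
*For some $C>0$ and integer $p\ge0$, we have $g(x)\sim CF(x)^p$ as $x\downarrow0$. If $F$ is infinitely differentiable on $[0,\infty)$, so is $g$ on its domain.*

*Proof.* Let $n_1$ be the least $n$ with $\Delta_n\ne0$. Choose a smooth, compactly supported $\chi$ with $\int\chi\,d\Delta_{n_1}=1$, and set
$$g(x)=\sum_{n\ge n_1}\kappa_nF(x)^{n-k-1}\int\chi(u+x)\,\Delta_n(du).$$
By Observation 1, the left side of (4) is the difference between the two values of $\mathbb E[\chi(W)\mathbb 1(D>d)]$, so it is zero.

Since $\kappa_n\le n^{k+1}$, the series converges locally uniformly where $F<1$. If $F$ is smooth, so do all its termwise derivatives. Also $g(x)/F(x)^{n_1-k-1}\to\kappa_{n_1}$ as $x\downarrow0$. Finally, every $\Delta_n$ is supported on $[\underline w,\infty)$, so $g(x)=0$ once $\underline w+x$ lies above the support of $\chi$. □

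*Proof of Theorem 1.* Normalize both structures so that $\underline x=0$. Lemma 1 shows that they have the same $F$. Since $Z$ is bounded and $U$ and $Y$ are independent given $N$, the endpoint $\overline x$ is finite.

Suppose that $Q\ne\widetilde Q$, and take $g$ from Lemma 2. Choose $x_0\in(0,\overline x)$ with $g>0$ on $(0,x_0]$, and put $d=\overline x-x_0$. Then $K(x,d)$ is positive for $x<x_0$ and zero for $x\ge x_0$. Since $F(x_0)>0$, the integral in (4) is positive, a contradiction. □

### A.2. Proof of Theorem 2

We prove two lemmas under Assumption 1, which holds whenever $W$ is bounded below. Define
$$M_n(\lambda)=\mathbb E[e^{-\lambda U}\mathbb 1(N=n)],$$
and let $A_n(\lambda)$ be the expectation of $e^{-\lambda X}$ under (1). Then $\mathbb Ee^{-\lambda W}=\sum_nM_n(\lambda)A_n(\lambda)$, so both factors are finite for every count with positive probability. For such a count,
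$$F(x)^n\le\Pr(X\le x\mid N=n)\le A_n(\lambda)e^{\lambda x}.$$
Consequently $\int e^{-\lambda x}\,dF(x)<\infty$ for every $\lambda>0$. The same holds for $H$, since $dH\le k\,dF$.

Let the ranks be adjacent, and let $(F,Q)$ and $(F,\widetilde Q)$ generate the same data. For a summable sequence $b=(b_n)$, put
$$h_b(q)=\sum_n\kappa_nb_nq^{n-k-1},\qquad |q|<1.$$
Let $b(\lambda)$ have entries $b_n(\lambda)=\int e^{-\lambda u}\Delta_n(du)$. This sequence is summable in each application below.

Call $\varphi$ a *test function* if
$$\varphi(x)=\int_{y>x}\psi(y-x)\,dH(y)$$
for a bounded measurable $\psi$. Then $|\varphi|\le\|\psi\|_\infty S^k$. Comparing $\mathbb E[e^{-\lambda W}\psi(D)]$ in the two structures gives
$$\int e^{-\lambda x}h_{b(\lambda)}(F(x))\,\varphi(x)\,dF(x)=0 \tag{5}$$
for every test function and every $\lambda>0$.

We use the classical Wronskian criterion (Karlin and Studden 1966, Chapter XI). Suppose that $f_1,\dots,f_m$ are smooth on an interval and that, for each $p\le m$, the Wronskian of $f_1,\dots,f_p$ has no zero there. Then every nontrivial combination of $f_1,\dots,f_p$ has at most $p-1$ zeros in the interval, counted with multiplicity. We call such a list a *Chebyshev system*.

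**Lemma 3.** *If the sequences $b(\lambda)$, $\lambda>0$, lie in a space $E$ of summable sequences with finite dimension $m\le\operatorname{ord}(F)$, then $Q=\widetilde Q$.*

*Proof. Step 1: some $m$ test functions form a Chebyshev system near $\underline x$.*

Suppose first that $\underline x$ is finite, and translate it to zero. For a smooth $\chi$ with compact support in $(0,\infty)$, take $\psi(d)=\int_0^d\chi$. The corresponding test function is
$$\varphi(x)=\int\chi(y-x)S(y)^k\,dy.$$
It is smooth, with $\varphi^{(i)}(0)=(-1)^i\int\chi^{(i)}S^k$.

If the vectors $(\varphi(0),\dots,\varphi^{(m-1)}(0))$ did not fill $\mathbb R^m$, then $S^k$ would solve a nontrivial constant-coefficient equation of order at most $m-1$ on $(0,\infty)$, in the sense of distributions. Such solutions are classical, so this contradicts $\operatorname{ord}(F)\ge m$. We may therefore choose $\varphi_1,\dots,\varphi_m$ whose derivative vectors at zero are the standard basis. All their initial Wronskians equal one at zero, and hence are nonzero nearby.

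Now suppose that $\underline x=-\infty$. Take a smooth $\zeta$ that is zero on $(-\infty,0]$ and one on $[1,\infty)$. For $r=1,\dots,m$, the choice $\psi(d)=e^{-rd}\zeta(d)$ gives
$$\varphi_r(x)=e^{rx}\int e^{-ry}\zeta(y-x)\,dH(y).$$
By dominated convergence, $e^{-rx}\varphi_r^{(i)}(x)\to r^ic(-r)$ as $x\to-\infty$. After rescaling, each initial Wronskian converges to a nonzero Vandermonde determinant. This completes Step 1.

*Step 2: the functions $h_b$ have few zeros near zero.*

The space $\{h_b:b\in E\}$ consists of analytic functions and has dimension $m$. By Gaussian elimination, it has a basis with distinct vanishing orders $o_1<\dots<o_m$ at zero. The Wronskian of the first $p$ elements is asymptotic to a nonzero multiple of $q^{o_1+\dots+o_p-p(p-1)/2}$. This basis is thus a Chebyshev system on some interval $(0,q_0]$ with $q_0<1$.

Choose $x_0>\underline x$ so that $F(x_0)\le q_0$ and Step 1 applies on $(\underline x,x_0]$. Fix $x_1\in(\underline x,x_0)$.

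*Step 3: matching the signs.*

Put norms on $E$ and on the span of the $\varphi_i$. There are constants $C_1,C_2>0$ such that, for all $b$ and $\varphi$ in these spaces,
$$\int_{x\le x_1}|h_b(F)\varphi|\,dF\ge C_1\|b\|\|\varphi\|,\qquad \int|h_b(F)\varphi|\,dF\le C_2\|b\|\|\varphi\|. \tag{6}$$
The second bound follows from (1) and the bound on test functions. For the first, nonzero $h_b$ and $\varphi$ have finitely many zeros on the relevant intervals, $F$ is continuous, and $F(x_1)>0$. The integral is therefore positive, and compactness of the two unit spheres gives $C_1$.

Suppose that $b=b(\lambda)\ne0$. By Step 2, $h_b$ changes sign at $p\le m-1$ points $q_1<\dots<q_p$ of $(0,F(x_0))$. Choose $z_i$ with $F(z_i)=q_i$. Some nontrivial combination $\varphi$ of $\varphi_1,\dots,\varphi_{p+1}$ vanishes at all the $z_i$. By the Wronskian criterion, these zeros are simple and are its only zeros on $(\underline x,x_0]$.

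After changing the sign of $\varphi$ if necessary, $h_b(F)\varphi\ge0$ on that interval. Equations (5) and (6) give
$$0\ge\left(C_1e^{-\lambda x_1}-C_2e^{-\lambda x_0}\right)\|b\|\|\varphi\|.$$
The constants do not depend on $\lambda$, so this is impossible for large $\lambda$. Hence $b(\lambda)=0$ for all large $\lambda$. Uniqueness of Laplace transforms gives $\Delta_n=0$ for every $n$. □

**Lemma 4.** *Let $\nu=g\,dF$, where $g>0$ on some interval $(\underline x,x_0]$. Suppose that for some $\lambda>0$ we have $\int e^{-sx}\,d|\nu|(x)<\infty$ for all $s>-\lambda$. If*
$$\int S(x+d)^k\,\nu(dx)=0\quad\text{for all }d\ge0, \tag{7}$$
*then $F$ has an exponential pole.*

*Proof.* Let $\sigma$ be the image of $\nu\otimes dH$ under $(x,y)\mapsto y-x$. By (7), $\sigma$ vanishes on $(0,\infty)$. Its transform $\widehat\sigma(s)=\int e^{sz}\sigma(dz)$ is therefore bounded and continuous on $\operatorname{Re}s\ge0$, and analytic in the interior.

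The function $a(s)=\int e^{-sx}\nu(dx)$ is analytic on $\operatorname{Re}s>-\lambda$ and is not identically zero. By Fubini's theorem,
$$a(s)c(s)=\widehat\sigma(s) \tag{8}$$
on the imaginary axis and for $0<\operatorname{Re}s<\beta$.

Suppose that $\beta=\infty$. Choose $\underline x<x_1<y_1\le x_0$ with $S(y_1)>0$. For real $s>0$,
$$a(s)\ge e^{-sx_1}\nu((\underline x,x_1])-e^{-sx_0}|\nu|(\mathbb R),\qquad c(s)\ge e^{sy_1}S(y_1)^k.$$
Thus $a(s)c(s)\to\infty$, contradicting the boundedness of $\widehat\sigma$.

Suppose that $\beta=0$. The product $ac$ is analytic on $-\lambda<\operatorname{Re}s<0$ and continuous up to the imaginary axis. By (8) and Morera's theorem, it joins $\widehat\sigma$ to form a function analytic near zero. Hence $c$ extends meromorphically near zero. Since $c(s)\to1$ as $s\uparrow0$, the extension is analytic there. This contradicts Landau's theorem that the Laplace transform of a positive measure is singular at its finite abscissa of convergence (Widder 1941, Chapter II, Theorem 5b). The part of $H$ on $(-\infty,0)$ does not affect this conclusion, because its transform is entire.

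Therefore $0<\beta<\infty$, and $\widehat\sigma/a$ extends $c$ meromorphically past $\beta$. □

*Proof of Theorem 2.* Part (a) is Lemma 1.

For (b), let $m=\operatorname{ord}(F)<|\mathcal N|$. All the functions $S(\cdot+d)^k$, $d\ge0$, solve the same equation of order $m$ on $(0,\infty)$. Hence there are $d_1,\dots,d_{m'}$, with $m'\le m$, and real coefficients $\alpha_i(d)$ such that
$$S(x+d)^k=\sum_{i=1}^{m'}\alpha_i(d)S(x+d_i)^k,\qquad x,d\ge0.$$
Define finite measures on $[0,\infty)$ by
$$\rho_{n,d}(dx)=\kappa_nF(x)^{n-k-1}S(x+d)^k\,dF(x)=\Pr(X\in dx,\ D>d\mid N=n).$$

Finite signed measures on $[0,\infty)$ form an integral domain under convolution, because their Laplace transforms are analytic on a half-plane. Choose $m+1$ counts in $\mathcal N$. Over this domain, the $m'$ homogeneous equations
$$\sum_n\Delta_n*\rho_{n,d_i}=0$$
in $m+1$ unknowns have a nonzero solution: solve in the field of fractions and clear denominators. It follows that $\sum_n\Delta_n*\rho_{n,d}=0$ for every $d\ge0$.

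Taking total masses at $d=0$ shows that the signed measure $\Delta=(\Delta_n)$ on $[0,\infty)\times\mathcal N$ has total mass zero. Divide its positive and negative parts by their common mass. The results are distinct probability distributions $Q_1,Q_2$ that give the same distribution of $(W,D)$.

For (c), case (i) follows from Lemma 3 with $E=\mathbb R^{\mathcal N}$. We may now assume that $\mathcal N$ is infinite, so that $\operatorname{ord}(F)=\infty$. If $\overline x$ is finite, the proof of Theorem 1 applies. Otherwise, suppose that $Q\ne\widetilde Q$ and take $g$ from Lemma 2. The measure $\nu=g\,dF$ is finite and compactly supported, and (4) becomes (7). Lemma 4 shows that $F$ has an exponential pole, which settles case (ii).

In case (iii), $\nu$ has density $gF'$. This density is smooth on $[0,\infty)$, has compact support, and is asymptotic to $Cx^p$ at zero for some $C>0$ and integer $p\ge0$. Integrating by parts $p+2$ times gives
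$$a(s)=Cp!\,s^{-p-1}+O(|s|^{-p-2}),$$
uniformly as $|s|\to\infty$ in $\operatorname{Re}s\ge0$. The entire function $a$ thus has finitely many zeros in that half-plane.

Since $\beta>0$, equation (8) extends $c$ to a meromorphic function on $\mathbb C$ with finitely many poles. It is bounded on the left half-plane and grows at most polynomially on the right, so it is rational. Then
$$\int_0^\infty e^{sy}S(y)^k\,dy=\frac{c(s)-1}{s},\qquad s<0,$$
is rational and tends to zero as $s\to-\infty$. Partial fractions show that $S^k$ is a finite sum of polynomials times exponentials. This contradicts $\operatorname{ord}(F)=\infty$. □

### A.3. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* For $s>0$ we have $e^{-sU}=\int se^{-su}\mathbb 1(U\le u)\,du$. Assumption 2 therefore gives
$$\mathbb Ee^{-sU}\le\gamma^{-1}M_{n_0}(s)<\infty. \tag{9}$$

Fix $r\ge0$, and put $\ell_x(r)=\mathbb E[e^{-rY}\mid X=x]$. By (2), this does not depend on $(U,N)$, and it increases to $\ell(r)<\infty$ as $x\downarrow\underline x$. We have
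$$L(s,r)=\sum_nM_n(s+r)\,\mathbb E[e^{-sX}\ell_X(r)\mid N=n]. \tag{10}$$

Reweight the distribution of $X$ given $N=n_0$ by $e^{-sX}/A_{n_0}(s)$, and write $\mathbb E_s$ for the resulting expectation. For every $x_0>\underline x$, the reweighted probability of $X>x_0$ tends to zero as $s\to\infty$. Hence
$$\mathbb E_s\ell_X(r)\to\ell(r),\qquad \frac{A_{n_0+1}(s)}{A_{n_0}(s)}=\frac{\kappa_{n_0+1}}{\kappa_{n_0}}\mathbb E_sF(X)\to0.$$

Since $X$ is stochastically increasing in $n$, inequality (9) bounds the sum of the terms with $n>n_0$ in (10) by $\gamma^{-1}M_{n_0}(s+r)A_{n_0+1}(s)\ell(r)$. Therefore
$$L(s,r)\sim M_{n_0}(s+r)A_{n_0}(s)\ell(r)\quad\text{as }s\to\infty.$$
Substituting this four times proves (3).

If two structures generate the same data, (3) shows that $R=\ell/\widetilde\ell$ satisfies $R(r_1+r_2)=R(r_1)R(r_2)$. This passage from a limiting ratio to a multiplicative function is familiar from regular variation (Bingham, Goldie, and Teugels 1987, Section 1.4). Since $R$ is positive and continuous, $R(r)=e^{-ar}$ for some real $a$. Thus $Y_*$ and $\widetilde Y_*+a$ have the same distribution. The survival function of $Y_*$ is $B(S)$, so (a) follows.

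Translate the structures so that they have the same $F$. Part (b) is then Lemma 3.

For (c), suppose that $Q\ne\widetilde Q$ and choose $\lambda>0$ with $b(\lambda)\ne0$. After interchanging the structures if necessary, the analytic function $h=h_{b(\lambda)}$ is positive just to the right of zero. By (9) and Hölder's inequality,
$$\int_0^1|h(q)|\,dq\le\sum_n\binom nk|b_n(\lambda)|\le\mathbb E[N^ke^{-\lambda U}]+\widetilde{\mathbb E}[N^ke^{-\lambda U}]<\infty.$$
Also, $h$ is bounded near zero and $F$ has all negative exponential moments. The measure $\nu(dx)=e^{-\lambda x}h(F(x))\,dF(x)$ therefore meets the integrability condition of Lemma 4. Taking $\psi=\mathbb 1(\cdot>d)$ in (5) gives (7). So $F$ has an exponential pole, a contradiction. □

*Proof of Corollary 1.* Independence implies Assumption 2, so by Theorem 3(a) we may take both structures to have the same $F$. Now
$$b_n(\lambda)=\mathbb E[e^{-\lambda U}]\Pr(N=n)-\widetilde{\mathbb E}[e^{-\lambda U}]\widetilde{\Pr}(N=n).$$
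These sequences lie in a space of dimension at most two. If $F$ is not a shifted exponential distribution, then $\operatorname{ord}(F)\ge2$ and Lemma 3 applies.

If $F$ is a shifted exponential distribution, (2) shows that $D$ is independent of $(U,N,X)$ and has a distribution determined by $F$. Choose distinct counts $n,n'\in\mathcal N$. In one structure, set $N=n$ and give $U$ distribution (1) with count $n'$. In the other, exchange $n$ and $n'$. Both give the same distribution of $(W,D)$. □

### A.4. Proof of Theorem 4

*Proof.* Write $S_t=1-F_t$. Condition on quality, the counts, the winner's identity and all losing tastes. The winner's taste then has its type's distribution truncated below at $X$. Hence
$$\Pr(D>d\mid U,X,\tau=t)=\frac{S_t(X+d)}{S_t(X)}. \tag{11}$$

Given quality and any counts with $N_t\ge1$, there is positive probability that type $t$ wins while $X$ is below any prescribed positive number. Therefore $U\ge\underline w_t$ almost surely on $\{N_t\ge1\}$. In particular,
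$$0\le X\le W-\underline w_t\quad\text{on }\{\tau=t\}. \tag{12}$$
Equations (11) and (12), with the continuity of $F_t$, prove the first claim.

For the second, take two structures that generate the same data, and let $\overline x_t<\infty$ be the upper endpoint of $F_t$. For bounded measurable $\chi$, define a locally finite signed measure on $[0,\overline x_t)$ by
$$\nu(A)=\mathbb E\!\left[\frac{\chi(W)\mathbb 1(X\in A,\tau=t)}{S_t(X)}\right]-\widetilde{\mathbb E}\!\left[\frac{\chi(W)\mathbb 1(X\in A,\tau=t)}{S_t(X)}\right].$$
Let $G(z)=S_t(\overline x_t-z)$ on $[0,\overline x_t]$, and let $G$ be zero elsewhere. By (11), $(\nu*G)(z)=0$ for $0<z<\overline x_t$.

Titchmarsh's theorem states that the lower endpoints of the supports add when two nonzero compactly supported measures are convolved (Hörmander 1990, Theorem 4.3.3). The support of $G$ begins at zero. Applying the theorem to the restriction of $\nu$ to $[0,z]$, for each $z<\overline x_t$, gives $\nu=0$.

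Since $\chi$ was arbitrary and $X<\overline x_t$ almost surely on $\{\tau=t\}$, the structures have the same distribution of $(W,X,\tau)$. They therefore have the same distribution of $U=W-X$. □

### A.5. Proof of Theorem 5

*Proof.* Fix $t$ and put $h=\eta/(2\Lambda)$. The number of auctions with $\tau=t$ and $W\le\underline w_t+h$ is binomial with mean at least $2J_0$. By Chernoff's inequality, it falls below $J_0$ with probability at most $e^{-J_0/4}\le\delta/(3T)$. Otherwise, (12) gives $X\le h$ in every selected auction.

Condition on $(U,X,\tau)$ in all auctions, which determines the selection. The selected gaps $D_i$ are independent, with continuous distribution functions $G_i$ given by (11). For $0\le x\le h$ with $S_t(x)>0$,
$$S_t(d)-\Lambda h\le S_t(x+d)\le\frac{S_t(x+d)}{S_t(x)}\le S_t(x+d)+F_t(x)\le S_t(d)+\Lambda h.$$
Thus $\|G_i-F_t\|_\infty\le\eta/2$. The variables $\xi_i=G_i(D_i)$ are independent uniforms, and
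$$\mathbb 1(\xi_i<F_t(d)-\eta/2)\le\mathbb 1(D_i\le d)\le\mathbb 1(\xi_i\le F_t(d)+\eta/2).$$

By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990), the empirical distribution of the $\xi_i$ is uniformly within $\eta/2$ of the uniform distribution, except with probability at most $2e^{-J_0\eta^2/2}\le2\delta/(3T)$. A union bound over types proves the first claim.

For the second, we replace one bidder's distribution at a time, as in Cai and Daskalakis (2017). A Myerson auction ranks bidders by nondecreasing ironed virtual values, compares the highest with the seller's value, breaks ties in a fixed order and charges threshold prices. See Guo, Huang, and Zhang (2019, Section 2.1) for distributions with atoms.

Fix such an auction and all values except bidder $i$'s. As her value rises, profit is nondecreasing while she loses and constant once she wins. It lies in $[0,\overline\omega]$, so its total variation is at most $2\overline\omega$. Replacing her distribution by one within uniform distance $\eta$ therefore changes expected profit by at most $2\overline\omega\eta$. The estimated value distributions also lie in $[0,\overline\omega]$, because a gap cannot exceed the winner's taste.

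Replacing all $n$ distributions changes the expected profit of any such auction by at most $2n\overline\omega\eta$. Apply this once to the true optimal auction and once to the estimated one. The latter is optimal under the estimated distributions, so its loss is at most $4n\overline\omega\eta$. □
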